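# An Approximation Dichotomy for Budgeted Service Center Location with Maximum-Attraction Demand and Metric Distance Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the maximum attraction principle, the most attractive open center determines the demand of a customer site, and any open center may serve that demand. We study utility maximization in this model with a budget and arbitrary costs and capacities. Demand and unit utility have gravity form in an arbitrary metric, each with its own nonincreasing decay law, length scale and center multipliers. We classify all pairs of laws. If both laws lose at most a constant factor when distance doubles, or if one law varies by at most a constant factor overall, a deterministic polynomial-time algorithm achieves a ratio that depends only on the laws. For every other pair, every constant ratio is NP-hard. In particular, power laws are tractable and exponential laws are not.

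## 1. Introduction

This paper concerns the problem

$$
\mathrm{OPT}=\max\Big\{\sum_{i,j}u_{ij}x_{ij}\;:\;[x,y]\in\chi,\ \sum_j b_jy_j\le B\Big\}\tag{1}
$$

over the mixed-binary set studied by Luo [1],

$$
\chi=\Big\{[x,y]\in\mathbb R_+^{m\times n}\times\{0,1\}^n\;:\;\sum_i x_{ij}\le c_jy_j\ \ \forall j,\quad \sum_j x_{ij}\le\max_j d_{ij}y_j\ \ \forall i\Big\}.
$$

The index $i$ runs over $m$ customer sites and $j$ over $n$ candidate locations. All data are nonnegative rationals. An algorithm has *ratio* $\rho$ if it always returns a feasible solution of value at least $\mathrm{OPT}/\rho$.

A *decay law* is a nonincreasing function $(0,\infty)\to[0,\infty)$ that is not identically zero. For laws $\varphi$ and $\psi$, the class $\mathrm{SCL}(\varphi,\psi)$ consists of the instances of (1) that satisfy

$$
d_{ij}\approx w_i\,a_j\,\varphi(\delta_{ij}),\qquad u_{ij}\approx g_j\,\psi(\lambda\delta_{ij})\tag{2}
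$$

for some metric $\delta$ on the disjoint union of the sites and locations, some $\lambda>0$, and some $w_i,a_j,g_j\ge0$. Here $p\approx p'$ means $p'/2\le p\le p'$. This slack allows the data to be rational when the laws are not.

Let $\kappa(\varphi)\in[1,\infty]$ be the least $\kappa$ such that $\varphi(t)\le\kappa\,\varphi(27t)$ for all $t$. Let $\nu(\varphi)=\sup\varphi/\inf\varphi$. We call $\varphi$ *doubling* if $\kappa(\varphi)<\infty$ and *flat* if $\nu(\varphi)<\infty$. Replacing 27 by 2 gives the same doubling laws. Put

$$
\Gamma=\min\{\kappa(\varphi)\kappa(\psi),\ \nu(\varphi),\ \nu(\psi)\}.
$$

Our main result, Theorem 3, has two parts.

- If $\Gamma<\infty$, then $\mathrm{SCL}(\varphi,\psi)$ has a deterministic polynomial-time algorithm with ratio $O(\Gamma)$.
- If $\Gamma=\infty$, then every constant ratio is NP-hard.

One algorithm covers all the tractable cases. It respects the budget and the capacities exactly, and it needs to know neither the metric nor the laws.

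### 1.1. Motivation and background

Problem (1) is the deterministic location model of [2], with every location admissible for every site. Its distinctive feature is that a center can create demand that another center serves. An attractive center without capacity is worthless alone, and so is a large center that attracts nobody, yet the two together can be valuable. The value of a set of centers is therefore neither submodular nor subadditive, and the usual greedy guarantees do not apply.

Luo [1] derived facets of $\mathrm{conv}(\chi)$ that express this competition between demand and capacity. That paper closes by remarking that the facets are hard to identify, which limits their computational use. It leaves open when the model can be optimized efficiently with a guarantee.

We answer this question for data of gravity form. In (2), $w_i$ is a population, $a_j$ is the attractiveness of a center, and $g_j$ is its service quality. The two traditional laws of spatial interaction are the power law [3] and the exponential law [4], and they fall on opposite sides of the dichotomy.

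We also prove three more specific statements.

- For two power laws with the same exponent $\alpha$, the best polynomial-time ratio is $2^{\Theta(\alpha)}$ as $\alpha\to\infty$, unless P = NP.
- For two exponential laws, the problem is at least as hard to approximate as Densest $k$-Subgraph, up to a constant factor.
- The same hardness holds for power laws if utilities may carry an arbitrary site multiplier, the one multiplier absent from (2).

### 1.2. Literature review

Polyhedral work on capacitated location with fixed demand includes the study of Aardal, Pochet and Wolsey [5]. Location-dependent demand is treated through mixed-integer reformulations in [2, 6] and polyhedrally in [1]. We know of no published approximation guarantee for the capacitated model (1).

With fixed demands, the transportation value is submodular in the set of open centers [7], so the budgeted problem has ratio $e/(e-1)$ [8]. The closest classification by decay law is that of He, Cheng and Dong [9]. Their model has no capacities and one decay function per site, and its discrete version is submodular for every law. In (1), by contrast, the laws decide the approximability of the discrete problem.

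Several of our tools have precedents. The cells of Lemma 1 are a coarse, dimension-free relative of approximate Voronoi diagrams and net hierarchies [10, 11]. Lemma 2 uses a Monge exchange [12]. Stars were used for knapsack problems with complementary items in [13]. Our linear program multiplies constraints by variables as in [14], and its rounding combines conditional sampling [15] with alteration [16]. The hardness proof uses random label sets in the spirit of Feige [17] and dummy questions in the spirit of Feige and Kilian [18]. The main new ingredient is Theorem 1: when $\Gamma<\infty$, a sparse set of attractor–server pairs carries a constant share of the optimum.

## 2. Approximation properties of $\mathrm{SCL}(\varphi,\psi)$

We first lift (1) so that the center creating the demand is explicit. A *plan* is an array $\xi_{ihj}\ge0$. The entry $\xi_{ihj}$ is the fraction of site $i$ that is drawn by the *attractor* $h$ and sent to the *server* $j$. We allow $h=j$. The value of a plan is

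$$
\mathrm{val}(\xi)=\sum_{i,h,j}u_{ij}\,d_{ih}\,\xi_{ihj}.
$$

Every site and every location is a *resource* $r$ with a size $\bar c_r$. The size is $1$ for a site and $c_j$ for a location $j$. The entry $\xi_{ihj}$ consumes $\xi_{ihj}$ units of resource $i$ and $d_{ih}\xi_{ihj}$ units of resource $j$. A plan is *feasible* if no size is exceeded. It *uses the pair* $(h,j)$ if $\xi_{ihj}>0$ for some $i$.

Let $F(S)$ be the largest value of $\sum u_{ij}x_{ij}$ over the points of $\chi$ whose set of open locations is $S$.

**Proposition 1.** *$F(S)$ is the largest value of a feasible plan whose pairs lie in $S\times S$.*

*Proof.* The case $S=\emptyset$ is trivial. Given such a plan, put $x_{ij}=\sum_h d_{ih}\xi_{ihj}$. This flow has the same value, meets the capacities, and satisfies $\sum_jx_{ij}\le\max_{h\in S}d_{ih}$.

Conversely, given $x$, let $h(i)$ maximize $d_{ih}$ over $S$. Put $\xi_{i,h(i),j}=x_{ij}/d_{i,h(i)}$, with $0/0=0$, and set all other entries to zero. This plan is feasible and has the value of $x$. ∎

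A set of $t$ centers offers $t^2$ pairs. If its value must be spread over most of them, finding the set resembles finding a dense subgraph. We will show that when $\Gamma<\infty$, the flow can be moved onto $O(t)$ pairs at a constant loss. Plans that are sparse in this sense can be approximated by linear programming.

### 2.1. Technical lemmas for proving sparsity and hardness

The first lemma groups the sites according to how they see a given set of locations.

**Lemma 1.** *Let $P$ be a set of $t\ge1$ locations and put $\Delta_i=\min_{j\in P}\delta_{ij}$. The sites can be partitioned into at most $7t$ cells $Z$, each with a possibly empty core $C_Z\subseteq P$. There are numbers $\tilde\delta_{ij}\in[\delta_{ij},27\delta_{ij}]$, for all sites $i$ and $j\in P$, such that the following hold.*

*(a) Let $i\in Z$. If $j\in C_Z$, then $\tilde\delta_{ij}=2\Delta_i$. If $j\notin C_Z$, then $\tilde\delta_{ij}$ depends only on $Z$ and $j$.*

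*(b) At most $2t$ cores are nonempty. If the cores of two distinct cells meet, one strictly contains the other.*

*(c) If $\emptyset\ne C_Z\subsetneq C_{Z'}$, then $\Delta_i<\Delta_{i'}$ for all $i\in Z$ and $i'\in Z'$.*

*Proof.* Let $C_i=\{j\in P:\delta_{ij}\le3\Delta_i\}$. Call $i$ *simple* if $\operatorname{diam}C_i\le\Delta_i$, and *crowded* otherwise.

*Simple sites.* If $i$ is simple, every point of $C_i$ is within $2\Delta_i$ of $i$. Hence

$$
\delta(C_i,j)>\Delta_i\qquad\text{for all } j\in P\setminus C_i.\tag{3}
$$

Suppose that $i$ and $i'$ are simple, that $C_i$ meets $C_{i'}$, and that $\Delta_i\le\Delta_{i'}$. Every point of $C_i$ is then within $\Delta_{i'}$ of $C_{i'}$, so (3) gives $C_i\subseteq C_{i'}$.

Form one cell from all simple sites with the same set $C_i$, and take that set as its core. The cores form a laminar family, so there are at most $2t-1$ of them. This proves (b) and (c), because all remaining cells will have empty cores.

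For $j\in C_i$ put $\tilde\delta_{ij}=2\Delta_i$, which lies in $[\delta_{ij},2\delta_{ij}]$. For $j\notin C_i$ put $\tilde\delta_{ij}=3D$, where $D=\delta(C_i,j)$. By (3), $\delta_{ij}\le2\Delta_i+D\le3D$. Also $D\le\Delta_i+\delta_{ij}\le\frac43\delta_{ij}$.

*Crowded sites.* For each integer $s$, consider the crowded sites with $2^s\le\Delta_i<2^{s+1}$. Choose among them a maximal set $R_s$ with pairwise distances greater than $13\cdot2^s$. Assign each of these sites to some $z\in R_s$ within distance $13\cdot2^s$. The sites assigned to $z$ form a cell with empty core, and for them we put $\tilde\delta_{ij}=\delta_{zj}+13\cdot2^s$. Then

$$
\delta_{ij}\le\tilde\delta_{ij}\le\delta_{ij}+26\cdot2^s\le27\delta_{ij}.
$$

It remains to count these cells. Let $\mathrm{pk}(D)$ be the largest size of a subset of $P$ with pairwise distances greater than $D$. Let $Q$ attain $\mathrm{pk}(2^{s+4})$.

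Each $z\in R_s$ is crowded, so two points of $P$ lie within $6\cdot2^s$ of $z$ and are more than $2^s$ apart. At most one point of $Q$ lies within $7\cdot2^s$ of $z$. Therefore one of the two points, say $p_z$, is farther than $2^{s-1}$ from all of $Q$. For distinct $z,z'\in R_s$ we have $\delta(p_z,p_{z'})>2^s$. Adding all the points $p_z$ to $Q$ shows that

$$
|R_s|\le \mathrm{pk}(2^{s-1})-\mathrm{pk}(2^{s+4}).
$$

The function $\mathrm{pk}$ is nonincreasing with values in $[1,t]$. The sum over each residue class of $s$ modulo 5 telescopes, so $\sum_s|R_s|\le5t$. ∎

**Lemma 2.** *Consider an instance of $\mathrm{SCL}(\varphi,\psi)$ with $\Gamma<\infty$. Let $\xi$ be a plan whose pairs lie in $H\times J$, and put $t=|H\cup J|$. There is a plan $\xi'$ that uses at most $22t$ pairs, all in $H\times J$, consumes no more of any resource than $\xi$, and has $\mathrm{val}(\xi')\ge\mathrm{val}(\xi)/(4\Gamma)$.*

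*Proof.* We may assume that $H$ and $J$ are nonempty. In each case below we choose nonnegative $\tilde d\le d$ and $\tilde u\le u$ with $u_{ij}d_{ih}\le4\Gamma\,\tilde u_{ij}\tilde d_{ih}$. Let $h(i)$ maximize $\tilde d_{ih}$ over $H$, and put

$$
x_{ij}=\sum_h\tilde d_{ih}\,\xi_{ihj}.
$$

We then find $x'\ge0$ with the same row and column sums as $x$ and with $\tilde u\cdot x'\ge\tilde u\cdot x$. Finally we set $\xi'_{i,h(i),j}=x'_{ij}/d_{i,h(i)}$, with $0/0=0$ and all other entries zero. Since

$$
\sum_jx'_{ij}\le d_{i,h(i)}\sum_{h,j}\xi_{ihj},\qquad \sum_ix'_{ij}\le\sum_{i,h}d_{ih}\xi_{ihj},
$$

no consumption increases. Moreover, $\mathrm{val}(\xi')=u\cdot x'\ge\tilde u\cdot x\ge\mathrm{val}(\xi)/(4\Gamma)$. So only the number of pairs needs attention.

*Case 1: $\Gamma=\kappa(\varphi)\kappa(\psi)$.* Apply Lemma 1 to $P=H\cup J$ and put

$$
\tilde d_{ih}=\tfrac12w_ia_h\varphi(\tilde\delta_{ih}),\qquad \tilde u_{ij}=\tfrac12g_j\psi(\lambda\tilde\delta_{ij}).
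$$

Then $\tilde d\le d\le2\kappa(\varphi)\tilde d$ and $\tilde u\le u\le2\kappa(\psi)\tilde u$.

By Lemma 1(a), the sites of a cell $Z$ have a common best attractor in $H\cap C_Z$ and a common best attractor in $H\setminus C_Z$, whenever these sets are nonempty. We may therefore let $h(i)$ take at most two values on each cell. It now suffices to support $x'$ on at most $11t$ cell–server pairs.

For $i\in Z$, call the entry $(i,j)$ *inner* if $j\in C_Z$ and *outer* otherwise. We treat the two kinds separately and preserve the row and column sums of each.

*Outer entries.* Here $\tilde u_{ij}$ depends only on the cell and the server. Add up the outer flow over each cell. The result lies in the transportation polytope that has these row and column sums and allows the pairs $(Z,j)$ with $j\in J\setminus C_Z$. Replace it by a vertex of largest $\tilde u$-value. The support of a vertex is a forest, so it has at most $7t+t=8t$ pairs. Divide the new flow of each cell among its sites in proportion to their old outer totals.

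*Inner entries.* Here $\tilde u_{ij}=g_j\psi_i$, where $\psi_i=\frac12\psi(2\lambda\Delta_i)$. Give the servers distinct ranks $1,2,\dots$ in order of nonincreasing $g_j$. Among the inner flows with the given sums, first maximize $\tilde u\cdot x'$. Subject to that, maximize

$$
\sum_Z\sum_{i\in Z}\sum_j|C_Z|\operatorname{rank}(j)\,x'_{ij}.
$$

Suppose a cell $Z$ sends inner flow to $j$ and $j'$, where $\operatorname{rank}(j)<\operatorname{rank}(j')$. Suppose also that a cell $Z'$ with $C_{Z'}\supsetneq C_Z$ sends inner flow to $j$. Choose $i\in Z$ and $i'\in Z'$ with $x'_{ij'}>0$ and $x'_{i'j}>0$. Move a small amount from $(i,j')$ and $(i',j)$ to $(i,j)$ and $(i',j')$, which are also inner. Per unit moved, the two objectives change by

$$
(\psi_i-\psi_{i'})(g_j-g_{j'})\ge0\quad\text{and}\quad(|C_{Z'}|-|C_Z|)(\operatorname{rank}(j')-\operatorname{rank}(j))>0,
$$

where the first inequality uses Lemma 1(c). This contradicts the choice of $x'$.

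Thus, whenever $Z$ sends inner flow to $j$, either $j$ is the last-ranked inner server of $Z$, or $Z$ has the largest core among the cells that send inner flow to $j$. By Lemma 1(b), there are at most $2t+t=3t$ such pairs. Together with the outer pairs this gives $11t$.

*Case 2: $\Gamma=\nu(\varphi)$.* Put $\tilde d_{ih}=\frac12w_ia_h\inf\varphi$ and $\tilde u=u$. One attractor is best for all sites, so $x'=x$ gives at most $t$ pairs.

*Case 3: $\Gamma=\nu(\psi)$.* Put $\tilde d=d$ and $\tilde u_{ij}=\frac12g_j\inf\psi$. Group the sites by $h(i)$, and apply the argument for outer entries to these at most $t$ groups. It gives at most $2t$ pairs. ∎

The next two lemmas prepare the hardness proof. A *hub instance* has locations of two kinds, *hubs* and *members*, each with a cost. Its sites have weights $w_i$ that sum to 1. Each site $i$ has one hub and a set $M_i$ of members. A set $S$ of locations *covers* $i$ if it contains the hub of $i$ and meets $M_i$. Let $\mathrm{cov}(S)$ be the covered weight.

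We use the following standard consequence of the PCP theorem [19] and parallel repetition [20]; see [17] for regularity.

> **Label Cover.** For every integer $K\ge2$ there are finite sets $\Sigma,\Sigma'$ for which the following task is NP-hard. The input is a biregular bipartite graph $(U,V,E)$ with a map $\pi_e:\Sigma\to\Sigma'$ on each edge. A labeling of $U$ by $\Sigma$ and of $V$ by $\Sigma'$ satisfies $e=(p,v)$ if $\pi_e$ sends the label of $p$ to the label of $v$. One must distinguish inputs in which some labeling satisfies all edges from inputs in which every labeling satisfies at most a $1/K$ fraction.

**Lemma 3.** *For every fixed integer $q\ge2$, it is NP-hard to distinguish hub instances in which some set of cost at most 2 has $\mathrm{cov}(S)\ge1/q$ from those in which every such set has $\mathrm{cov}(S)\le8/q^2$.*

*Proof.* Start from Label Cover with $K=q^8$.

- The members are the pairs $(\mathbf p,\boldsymbol\sigma)\in U^K\times\Sigma^K$. Each costs $|U|^{-K}$.
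- The hubs are the pairs $(v,T)$ with $v\in V$ and $T:\Sigma'\to\{1,\dots,q\}$. They have equal costs that sum to $q$.
- A site is an outcome of the following experiment, and its weight is its probability. Choose uniformly a hub $(v,T)$, an edge $e=(p,v)$ at $v$, an index $k\le K$, and a tuple $\mathbf p\in U^K$ with $p_k=p$.

The hub of this site is $(v,T)$, and its member set is $\{(\mathbf p,\boldsymbol\sigma):T(\pi_e(\sigma_k))=1\}$. The instance has polynomial size. By biregularity, both $e$ and $\mathbf p$ are uniformly distributed.

*Completeness.* Take a labeling that satisfies all edges. For each $\mathbf p$, open the member that lists its labels. Open every hub $(v,T)$ for which $T$ sends the label of $v$ to 1. The cost is 2, and every site with an open hub is covered. These sites have weight $1/q$.

*Soundness.* Suppose every labeling satisfies at most a $1/K$ fraction of the edges, and let $S$ cost at most 2. Then $S$ contains at most a $2/q$ fraction of the hubs. The lists $L(\mathbf p)=\{\boldsymbol\sigma:(\mathbf p,\boldsymbol\sigma)\in S\}$ have average size at most 2. Empty every list of size greater than $q^2$. By Markov's inequality, this affects sites of weight at most $2/q^2$.

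For $\tau\in\Sigma'$ define

$$
\mu_v(\tau)=\mathbb E\big[\,|\{\boldsymbol\sigma\in L(\mathbf p):\pi_e(\sigma_k)=\tau\}|\ \big|\ v\big].
$$

Put $\mu_v=\sum_\tau\mu_v(\tau)$ and $X(v,T)=\sum_{\tau:T(\tau)=1}\mu_v(\tau)$. Then $\mu_v\le q^2$ and $\mathbb EX\le2/q$. A union bound and the Cauchy–Schwarz inequality give

$$
\mathrm{cov}(S)\le\frac2{q^2}+\mathbb E\big[\mathbf 1_{(v,T)\in S}\,X\big]\le\frac6{q^2}+\sqrt{\operatorname{Var}X}.\tag{4}
$$

The values of $T$ are independent, so conditioning on $v$ gives

$$
\operatorname{Var}X\le\mathbb E\sum_\tau\mu_v(\tau)^2+\operatorname{Var}\mu_v\le q^2\,\mathbb E\max_\tau\mu_v(\tau)+\operatorname{Var}\mu_v.\tag{5}
$$

To bound the first term, label each $v$ by a maximizer of $\mu_v(\cdot)$. For each $\mathbf p$, pick $\boldsymbol\sigma(\mathbf p)$ uniformly from $L(\mathbf p)$, or arbitrarily if the list is empty. Then $\pi_e(\sigma_k(\mathbf p))$ equals the label of $v$ with probability at least $q^{-2}\,\mathbb E\max_\tau\mu_v(\tau)$.

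Now fix these picks, the index $k$, and the coordinates of $\mathbf p$ other than $p_k$. The edge $e$ remains uniform, and $p_k\mapsto\sigma_k(\mathbf p)$ is a labeling of $U$. The probability is therefore at most $1/K$. Hence the first term on the right of (5) is at most $q^4/K$.

To bound the second term, write $\ell=|L(\mathbf p)|$ and $\ell_k=\mathbb E[\ell\mid p_k]-\mathbb E\ell$ for uniform $\mathbf p$. The functions $\ell_k$ are projections of $\ell-\mathbb E\ell$ onto mutually orthogonal subspaces. So $\sum_k\mathbb E\ell_k^2\le\operatorname{Var}\ell\le q^4$. Since $\mu_v-\mathbb E\ell=\mathbb E[\ell_k(p)\mid v]$, where both $k$ and $e$ are random, Jensen's inequality gives $\operatorname{Var}\mu_v\le q^4/K$.

Thus $\operatorname{Var}X\le2/q^4$, and (4) yields $\mathrm{cov}(S)\le8/q^2$. ∎

**Lemma 4.** *Let $(f,f')$ be $(\varphi,\psi)$ or $(\psi,\varphi)$. Suppose that fixed numbers $\varepsilon,\eta\in(0,1)$ and $s,s'>0$ satisfy*

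$$
f(\varepsilon s)>0,\quad f(s)\le\eta f(\varepsilon s),\qquad f'(s')>0,\quad f'((1+\varepsilon)s')\le\eta f'(s').\tag{6}
$$

*Then every hub instance can be turned in polynomial time into an instance of $\mathrm{SCL}(\varphi,\psi)$ with the same locations and costs, such that $\mathrm{cov}(S)\le F(S)\le\mathrm{cov}(S)+\eta$ for all $S$.*

*Proof.* A *group* consists of a hub and its sites. Put distinct points of one group at distance $\varepsilon$. Put each site $i$ at distance $1+\varepsilon$ from the members outside $M_i$. Let all other distances be 1.

If a triangle has a side of length $\varepsilon$, its other two sides either both equal $\varepsilon$ or both lie in $\{1,1+\varepsilon\}$. Every other triangle has all sides in $[1,2]$. So this is a metric.

Rescale the metric and choose $\lambda$ so that $f$ is evaluated at $s$ times these distances and $f'$ at $s'$ times them. The location multiplier attached to $f$ is $1/f(\varepsilon s)$ for hubs and 0 for members. The one attached to $f'$ is $1/f'(s')$ for members and 0 for hubs.

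For a site $i$, multiplier times law is now as follows.

- For $f$, it is 1 at the hub of $i$ and at most $\eta$ elsewhere.
- For $f'$, it is 1 on $M_i$ and at most $\eta$ elsewhere.

At most two values other than 0 and 1 occur. Round them down to rationals within a factor of 2. Use the weights as populations and set every capacity to 1. Total demand is at most 1, so the capacities impose no restriction, and

$$
F(S)=\sum_i\Big(\max_{h\in S}d_{ih}\Big)\Big(\max_{j\in S}u_{ij}\Big).
$$

The term of site $i$ equals $w_i$ if $S$ covers $i$, and it is at most $\eta w_i$ otherwise. ∎

When $f=\varphi$, zero multipliers are unnecessary. One can give every location the multipliers $1/f(\varepsilon s)$ and $1/f'(s')$, and give the hubs capacity 0 instead.

### 2.2. Sparse plans, rounding and the dichotomy

Discard all locations that cost more than $B$. If $B=0$, it is optimal to open all the others, so assume $B>0$.

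A *link* is a set $e=\{h,j\}$ of one or two locations whose total cost is at most $B$. Its *head* is its most expensive element, with ties broken by index. Its *extra cost* $\bar b_e$ is its total cost minus the cost of its head. A plan uses the link $\{h,j\}$ if it uses $(h,j)$ or $(j,h)$.

A feasible plan is *$\theta$-sparse* if the locations in its pairs cost at most $B$ in total, and the extra costs of its links sum to at most $\theta B$.

**Theorem 1 (Sparsification).** *If $\Gamma<\infty$, every instance of $\mathrm{SCL}(\varphi,\psi)$ has a $176$-sparse plan of value at least $\mathrm{OPT}/(4\Gamma)$.*

*Proof.* Let $S$ be an optimal set of locations. By Proposition 1 there is a feasible plan $\xi$ on $S$ of value $\mathrm{OPT}$. For $l\in\mathbb Z$, let

$$
S_l=\{j\in S:2^{l-1}<b_j\le2^l\},\qquad S_{\ge l}=\bigcup_{l'\ge l}S_{l'}.
$$

The sets $S_l\times S_{\ge l}$ and $S_{\ge l+1}\times S_l$, over all $l$, partition the pairs of positive-cost locations of $S$. Split $\xi$ accordingly and apply Lemma 2 to each part. Leave unchanged the entries whose pair contains a location of cost zero, since their links have no extra cost.

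The sum of the resulting plans is feasible, stays within $S$, and has value at least $\mathrm{OPT}/(4\Gamma)$. The two parts with index $l$ use at most $44|S_{\ge l}|$ links. Each of these links meets $S_l$, so its extra cost is at most $2^l$. The total extra cost is therefore at most

$$
44\sum_l2^l|S_{\ge l}|=44\sum_l2^{l+1}|S_l|\le176\sum_{j\in S}b_j\le176B.\qquad∎
$$

We search for sparse plans with a linear program. Let $E_v$ be the set of links with head $v$. Let $A_{re}(\xi)$ be the amount of resource $r$ consumed by the entries $\xi_{ihj}$ with $\{h,j\}=e$. This is a linear function of $\xi$.

The program $\mathrm{LP}(\theta)$ has nonnegative variables $y_v$, $z_e$, and $\xi_{ihj}$ for links $\{h,j\}$. It maximizes $\mathrm{val}(\xi)$ subject to the following constraints, for all locations $v$, links $e\in E_v$ and resources $r$:

$$
z_e\le y_v\le1,\qquad \sum_{v'}b_{v'}y_{v'}\le B,\tag{7}
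$$

$$
\sum_{e'\in E_v}\bar b_{e'}z_{e'}\le(B-b_v)y_v,\qquad\sum_{e'}\bar b_{e'}z_{e'}\le\theta B,\tag{8}
$$

$$
A_{re}(\xi)\le\bar c_rz_e,\qquad\sum_{e'\in E_v}A_{re'}(\xi)\le\bar c_ry_v,\qquad\sum_{e'}A_{re'}(\xi)\le\bar c_r.\tag{9}
$$

It has $O((m+n)n^2)$ variables and constraints. The next theorem makes no geometric assumption.

**Theorem 2 (Rounding).** *For any instance of (1) and any rational $\theta\ge0$, the optimum of $\mathrm{LP}(\theta)$ is at least the value of every $\theta$-sparse plan. A feasible solution of (1) whose value is at least this optimum divided by $10\theta+85$ can be found in deterministic polynomial time.*

*Proof.* Given a $\theta$-sparse plan, let $y$ and $z$ indicate the locations and links that it uses. Then (7)–(9) hold. For the first inequality of (8), note that distinct links with head $v$ share no location other than $v$.

Now let $(y,z,\xi)$ be optimal. Delete the links with $z_e=0$, whose entries vanish by (9). Take independent Bernoulli variables $Y_v$ with mean $y_v$ and, for $e\in E_v$, $W_e$ with mean $z_e/y_v$. Select $e$ when $X_e=Y_vW_e$ equals 1. For $e\in E_v$ and $e'\ne e$,

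$$
\mathbb E[X_{e'}\mid X_e=1]=\begin{cases}z_{e'}/y_v&\text{if }e'\in E_v,\\ z_{e'}&\text{otherwise.}\end{cases}\tag{10}
$$

*Restoring the resource constraints.* Put $\ell_{re}=A_{re}(\xi)/(\bar c_rz_e)\in[0,1]$, with $0/0=0$. For a triple $\tau=(i,h,j)$ with link $e=e(\tau)$, define

$$
\Lambda_\tau=1+\sum_{e'\ne e}(\ell_{ie'}+\ell_{je'})X_{e'},\qquad\xi'_\tau=\frac{X_e\,\xi_\tau}{z_e\Lambda_\tau}.
$$

For each of the two resources $r$ of $\tau$, we have $\Lambda_\tau\ge\max\{1,\sum_{e'}\ell_{re'}X_{e'}\}$. Hence $\xi'$ is a feasible plan in every outcome. By (9) and (10), each of the two resources contributes at most 1 in conditional expectation through the links with the same head, and at most 1 through the other links. So

$$
\mathbb E[\Lambda_\tau\mid X_e=1]\le5.\tag{11}
$$

*Restoring the budget.* Items with sizes in $[0,1]$ and total size $s$ fit into at most $1+2s$ unit bins. To see this, merge bins until at most one is no more than half full. We use this fact twice.

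For $e\in E_v$, put $\gamma_e=\bar b_e/(B-b_v)\in[0,1]$, with $0/0=0$. First, for each $v$, pack the selected links of $E_v$ using the sizes $\gamma_e$. The locations in one bin, including $v$, cost at most $B$. Second, treat each bin as an item whose size is this cost divided by $B$, and pack these items.

The selected links are now divided into families, and the locations of each family cost at most $B$. The number of families is at most

$$
N=1+\frac2B\sum_v\Big(b_vY_v+\sum_{e\in E_v}(\bar b_e+2b_v\gamma_e)X_e\Big).
$$

Condition on $X_e=1$, where $e\in E_v$. By (7) and (8), the brackets of the heads other than $v$ have total expectation at most $(3+\theta)B$. For $e'\in E_v$ we have $\bar b_{e'}+2b_v\gamma_{e'}\le2B\gamma_{e'}$. By (8) and (10), the sum $\sum_{e'\in E_v}\gamma_{e'}X_{e'}$ has conditional expectation at most 2. So the bracket of $v$ has conditional expectation at most $5B$, and

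$$
\mathbb E[N\mid X_e=1]\le N_0:=2\theta+17.\tag{12}
$$

*The value.* Keep the family on which $\xi'$ has the largest value and open its locations. If no link is selected, open nothing. By Proposition 1 we obtain a feasible solution of value at least $\mathrm{val}(\xi')/N$.

The arithmetic–geometric mean inequality gives $1/(st)\ge3-s-t$ for $s,t>0$. Therefore

$$
\frac{\mathrm{val}(\xi')}N\ge\Phi:=\frac1{5N_0}\sum_{\tau=(i,h,j)}u_{ij}d_{ih}\,\xi_\tau\,\frac{X_{e(\tau)}}{z_{e(\tau)}}\Big(3-\frac{\Lambda_\tau}5-\frac N{N_0}\Big).
$$

By (11) and (12), $\mathbb E\Phi\ge\mathrm{val}(\xi)/(5N_0)$. The function $\Phi$ is an explicit polynomial of degree at most 4 in the independent variables $Y_v$ and $W_e$. Its conditional expectations can thus be computed in polynomial time. Fixing the variables one at a time produces an outcome with $\Phi\ge\mathbb E\Phi$. Finally, $5N_0=10\theta+85$. ∎

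**Theorem 3 (Dichotomy).** *Let $\varphi$ and $\psi$ be decay laws.*

*(a) If both laws are doubling, or if one of them is flat, then $\mathrm{SCL}(\varphi,\psi)$ has a deterministic polynomial-time algorithm with ratio $7380\,\Gamma$. The algorithm reads only $b,c,d,u$ and $B$.*

*(b) In every other case, approximating $\mathrm{SCL}(\varphi,\psi)$ within any constant ratio is NP-hard, even when the capacities impose no restriction.*

*Proof.* (a) Solve and round $\mathrm{LP}(176)$. By Theorems 1 and 2, the ratio is at most $4\Gamma\cdot1845$.

(b) Neither law is flat, and at least one is not doubling. Call such a law $f'$ and call the other law $f$. Fix an integer $q\ge2$ and put $\eta=q^{-2}$.

Since $f$ is not flat, there are $t_1<t_2$ with $f(t_1)>0$ and $f(t_2)\le\eta f(t_1)$. Put $s=t_2$ and $\varepsilon=t_1/t_2$. If no $s'$ satisfied (6), then $f'(t)\le f'((1+\varepsilon)t)/\eta$ would hold for all $t$. Iterating this inequality would give $\kappa(f')<\infty$, a contradiction.

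So (6) holds with numbers that depend only on the laws and on $q$. By Lemmas 3 and 4 with $B=2$, it is NP-hard to distinguish $\mathrm{OPT}\ge1/q$ from $\mathrm{OPT}\le9/q^2$ whenever $q>9$. Every ratio below $q/9$ is therefore NP-hard, and $q$ is arbitrary. ∎

**Corollary 1.** *(a) For $\alpha,\beta>0$, the class $\mathrm{SCL}(t^{-\alpha},t^{-\beta})$ has a polynomial-time algorithm with ratio $7380\cdot27^{\alpha+\beta}$. Unless P = NP, the best polynomial-time ratio for $\alpha=\beta$ is $2^{\Theta(\alpha)}$ as $\alpha\to\infty$.*

*(b) Suppose one law is $e^{-t}$, is $e^{-t^2}$, or vanishes beyond some distance, and the other law is not flat. Then every constant ratio is NP-hard.*

*Proof.* We have $\kappa(t^{-\alpha})=27^\alpha$, and the laws listed in (b) are not doubling. So Theorem 3 gives everything except the lower bound in (a). For that bound, (6) holds with $\varepsilon=1/2$ and $\eta=q^{-2}$, where $q=\lfloor(3/2)^{\alpha/2}\rfloor$. As above, every ratio below $q/9$ is NP-hard when $q>9$. ∎

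Our last result strengthens the hardness for exponential laws. It also shows why (2) has no site multiplier on the utilities. Densest $k$-Subgraph asks for $k$ vertices of a graph that induce as many edges as possible.

**Proposition 2.** *Suppose a polynomial-time algorithm has ratio $\rho(n)$ on the unit-cost instances of one of the following classes:*

*(a) $\mathrm{SCL}(2^{-t},2^{-t})$;*

*(b) $\mathrm{SCL}(t^{-\alpha},t^{-\beta})$ for fixed $\alpha,\beta>0$, enlarged by allowing the utilities of each site $i$ to be multiplied by an arbitrary $v_i>0$.*

*Then Densest $k$-Subgraph on $N$ vertices has a polynomial-time algorithm with ratio $7\rho(2N)$.*

*Proof.* Assume that $k\ge2$ and that the graph has an edge. Create a hub and a member for each vertex, all of unit cost, and put $B=2k$. For each ordered pair $(h,j)$ of adjacent vertices, create a site with hub $h$ and member set $\{j\}$. Let $I(S)$ be the number of sites covered by $S$, and let $L$ be the least power of two with $L\ge3N^4$. We construct data such that

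$$
I(S)\le F(S)\le I(S)+1.\tag{13}
$$

For (a), use the construction of Lemma 4 with equal weights, $\varepsilon=1/2$, $s=s'=2\log_2L$ and $\eta=1/L$. Then multiply the populations and capacities by the number of sites. This gives (13).

For (b), number the vertices $1,\dots,N$. Use distance $L^{-1/\alpha}$ inside each group and distance 1 otherwise. Choose the data as follows.

- Every hub has attractiveness $1/L$, quality 0 and capacity 0.
- Member $j$ has attractiveness 0, quality $L^{-j}$ and capacity $NL^{2j}$.
- Site $(h,j)$ has population $L^{2j}$ and utility multiplier $L^{-j}$.

All covered sites can earn 1 simultaneously. Conversely, site $(h,j)$ earns at most $1/L$ from the members $j'>j$, because its demand is at most $L^{2j}$. It earns at most $N^2/L$ from the members $j'<j$, because of their capacities. From member $j$ it earns at most 1 if it is covered, and at most $1/L$ otherwise. Since $N^2(N^2+2)/L\le1$, (13) follows. In both constructions all data have polynomial bit length.

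Let $e^*$ be the optimal number of edges. Then $\mathrm{OPT}\ge2e^*$, so the algorithm returns a set $S$ with $I(S)+1\ge2e^*/\rho(2N)$. The at most $2k$ vertices represented in $S$ induce at least $I(S)/2$ edges. Delete vertices of minimum degree until at most $k$ remain. This retains at least a fraction $k(k-1)/(2k(2k-1))\ge1/6$ of those edges.

Take the better of this set and a single edge, and pad it to $k$ vertices. It induces at least

$$
\max\{1,I(S)/12\}\ge\frac{I(S)+1}{13}\ge\frac{e^*}{7\rho(2N)}
$$

edges. ∎

Under the Exponential Time Hypothesis, Densest $k$-Subgraph has no polynomial-time algorithm with ratio $N^{1/(\log\log N)^c}$, for some constant $c>0$ [21]. Both classes in Proposition 2 inherit a bound of this form.

## 3. Conclusion

For gravity-form data in general metrics, and assuming P ≠ NP, the two decay laws determine exactly when budgeted maximum-attraction location has a constant-ratio algorithm. In every tractable case the reason is the same: a sparse set of attractor–server pairs carries a constant share of the optimum, and rounding one linear program recovers a constant share of that value.

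The constants are large and have not been optimized. The hardness proofs use general metrics, so they leave exponential decay in the Euclidean plane open. Finally, $\mathrm{LP}(\theta)$ relaxes only the sparse plans. Deleting the second inequality of (8) makes it a relaxation of (1) itself, and we do not know whether that relaxation has a bounded integrality gap when $\Gamma<\infty$.
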